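\documentclass[aps, reprint, nofootinbib]{revtex4-2}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\ind}{\mathbf{1}}
\newtheorem*{theorem*}{Theorem}

\begin{document}

\title{A short proof of the universality of variational quantum machine learning models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum circuit becomes a machine learning model when data is written into its gates and an expectation value is read as the prediction. Schuld, Sweke and Meyer showed that single-layer models of this kind approximate every square-integrable function, provided that the state and the observable are free and that the energy gaps of the encoding Hamiltonians can cover any finite range of integers. Here we give a shorter and more elementary proof of their theorem in its full generality. A measurement on two energy levels of one register returns a cosine, repeated majority votes turn a cosine into the indicator function of an interval, and tensor products turn intervals into boxes. Neither the model nor the target is expanded in a Fourier series, and from analysis we quote only the density of step functions and dominated convergence.
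\end{abstract}

\maketitle

Many quantum machine learning models share one design. Each feature of an input $\bx=(x_1,\dots,x_N)$ sets the time for which a quantum register evolves, and the prediction is the expectation of a trainable observable in the resulting state~\cite{mitarai,ssm}. Which functions can be learned in this way? And how much machinery does it take to find out?

The first question was answered by Schuld, Sweke and Meyer~\cite{ssm}: under a condition on the energy gaps of the encoding Hamiltonians alone, such models come arbitrarily close to any square-integrable function. Their proof has an analytic half, which quotes the approximation of the target by a multivariate Fourier sum~\cite{weisz}, and an algebraic half, which expands the model in a second such sum and matches the two by filling in the observable entry by entry.

In this paper we turn to the second question and simplify both halves. The algebraic half becomes a substitution rule: in a sum of products of cosines, with one factor per feature, replace every cosine by a two-level observable and every product by a tensor product. For a reader who accepts that such sums are dense, as Ref.~\cite{ssm} does, this rule is the entire proof. The analytic half need not be quoted either, since it reduces to the fact that iterating $q\mapsto 3q^2-2q^3$ rounds a number in $[0,1]$ other than $1/2$ to the nearest integer.

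Several earlier works are close to ours. The link between data encoding and Fourier analysis is due to Gil Vidal and Theis~\cite{vidal} and to Ref.~\cite{ssm}, and Manzano et al.~\cite{manzano} extended the theorem to other norms by means of Ces\`aro sums. Further universality results rely on particular encodings, such as rotations by pre-processed inputs~\cite{goto}, data re-uploading~\cite{perez,yu}, or the extraction of binary digits of the input~\cite{jerbi}. They do not cover the present setting, where the Hamiltonians are given and only some of their gaps are known. For this setting we are aware of no proof simpler than the original one, which therefore serves as our benchmark.

The individual ingredients of our argument are known. From Ref.~\cite{ssm} we keep the equal superposition as the initial state, and the fact that a matrix element between two levels oscillates at their gap. Linearity in the observable is the basis of the kernel view of quantum models~\cite{schuld}, and the product structure of parallel encodings is exploited in Refs.~\cite{mitarai,goto,kuebler}. Approximating a jump by polynomials is a classical route to the Weierstrass theorem~\cite{kuhn,pinkus}, and the cubic map is von Neumann's majority vote~\cite{neumann}. Our contribution is to combine them into a proof that needs no multivariate Fourier analysis.

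The paper is organised as follows. Section~\ref{Sec:tool} explains the substitution rule, Section~\ref{Sec:universality} states the theorem and outlines its proof, and Section~\ref{Sec:implications} discusses what is gained. The complete proof is in Appendix~\ref{app:proof}.

\section{Quantum models as sums of interference fringes}\label{Sec:tool}

We work with the single-layer model of Ref.~\cite{ssm}. For each $m\in\mathbb{N}$, let $H_m$ be a Hermitian operator on a \emph{register} $\mathbb{C}^{D}$ with $D=d^m$. Every feature has its own register, and the model is
\begin{equation}
    f_m(\bx)=\bra{\Gamma}S_m^\dagger(\bx)\,M\,S_m(\bx)\ket{\Gamma},
    \label{eq:model}
\end{equation}
with the encoding
\begin{equation}
    S_m(\bx)=e^{-ix_1H_m}\otimes\dots\otimes e^{-ix_NH_m}.
\end{equation}
We are free to choose the unit vector $\ket{\Gamma}$ and the Hermitian operator $M$ on the $N$ registers.

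Consider first one register. Let $\ket{1},\dots,\ket{D}$ be an orthonormal eigenbasis of $H_m$ with eigenvalues $\lambda_1,\dots,\lambda_D$. For an observable $B$ on this register we write
\begin{equation}
\begin{aligned}
    \ev{B}_t&=\bra{\gamma}e^{itH_m}Be^{-itH_m}\ket{\gamma},\\
    \ket{\gamma}&=D^{-1/2}\big(\ket{1}+\dots+\ket{D}\big).
\end{aligned}
    \label{eq:register}
\end{equation}
The $j$th amplitude of $e^{-itH_m}\ket{\gamma}$ is $D^{-1/2}e^{-i\lambda_jt}$. Hence the observable
\begin{equation}
    B=\frac{D}{2}\Big(e^{i\phi}\ket{j}\bra{k}+e^{-i\phi}\ket{k}\bra{j}\Big)
    \label{eq:fringe}
\end{equation}
gives $\ev{B}_t=\cos\big((\lambda_j-\lambda_k)t+\phi\big)$, which is the familiar Ramsey fringe.

For $N$ registers we take $\ket{\Gamma}=\ket{\gamma}^{\otimes N}$. The encoded state is then a product state, so $M=B_1\otimes\dots\otimes B_N$ computes $\ev{B_1}_{x_1}\cdots\ev{B_N}_{x_N}$. Real linear combinations of observables compute the corresponding combinations of functions. This is the substitution rule.

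As an example, let each register be a qubit with Hamiltonian $\sigma_z/2$, so that $\ev{\sigma_x}_t=\cos t$ and $\ev{\sigma_y}_t=\sin t$. The function $\cos x_1\cos x_2+\sin x_1\sin x_2$ is then computed by $\sigma_x\otimes\sigma_x+\sigma_y\otimes\sigma_y$. \emph{The formula for the function is already a formula for the observable.}

\section{Fringes and majority votes suffice for universality}\label{Sec:universality}

The fringes available to a register are determined by its set of energy gaps,
\begin{equation}
    \Omega_{H_m}=\{\lambda_j-\lambda_k \,|\, 1\le j,k\le D\}.
\end{equation}
Following Ref.~\cite{ssm}, we call $\{H_m\}$ a \emph{universal Hamiltonian family} if each $K\in\mathbb{N}$ admits an $m$ with
\begin{equation}
    \{-K,\dots,K\}\subseteq\Omega_{H_m}.
    \label{eq:universal}
\end{equation}
Nothing else is assumed. The eigenvalues may be degenerate or irrational, there may be further gaps, and the spectra for different $m$ may be unrelated. The result reads as follows.\footnote{Expectation values are real, so targets are real-valued, as in the proof of Ref.~\cite{ssm}. We also make explicit that the state lives on all $N$ registers.}

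\begin{theorem*}[Schuld, Sweke and Meyer]
Suppose that $\{H_m\}$ is a universal Hamiltonian family. Given a real-valued $g\in L_2([0,2\pi]^N)$ and $\epsilon>0$, one can choose $m\in\mathbb{N}$, a state $\ket{\Gamma}\in(\mathbb{C}^{d^m})^{\otimes N}$ and an observable $M$ for which the model~\eqref{eq:model} satisfies
\begin{equation}
    \|f_m-g\|_2\le\epsilon.
\end{equation}
\end{theorem*}

We describe the idea here and give every detail in Appendix~\ref{app:proof}. Step functions are dense, so by the substitution rule it is enough that one register can approximate the indicator function of an interval. A single fringe, suitably shifted and scaled, already does so in a weak sense: it takes values in $[0,1]$, and it lies above $1/2$ inside the interval and below $1/2$ outside. Think of its value $q$ as the probability that a voter answers ``inside''. The majority of three independent voters gives this answer with probability $3q^2-2q^3$, and iterating this map drives the probability to $1$ inside the interval and to $0$ outside. Every iterate is a finite sum of fringes with integer frequencies, and so a suitable member of the family computes it exactly.

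Note that the circuit does not carry out the votes. They only serve to write down a good polynomial, which is why the argument needs no tensor product structure within a register.

\section{Implications of the shorter argument}\label{Sec:implications}

\subsection{Steps that are no longer needed}

The proof in Appendices A and C of Ref.~\cite{ssm} is not difficult, but it involves three tasks that are absent here.

\emph{1.}\hspace{1em}The model is expanded as a double sum over multi-indices, and its multivariate spectrum is identified. We evaluate one two-level observable on one register.

\emph{2.}\hspace{1em}One matrix entry is selected for each frequency vector, the selected entries on and above the diagonal are assigned, and the rest of the matrix is fixed by Hermiticity. For this to work, the selection must be compatible with the conjugation symmetry of the Fourier coefficients.\footnote{For $N=1$ and $H=\operatorname{diag}(1,0,2,1)$, the entries $(1,2)$ and $(1,3)$ have gaps $+1$ and $-1$, and both lie above the diagonal. Selecting these two and completing the matrix doubles the coefficients of $e^{\pm ix}$. One avoids this by always selecting transposed entries for opposite frequencies.} In our proof every operator is Hermitian from the start and terms are simply added, so there is no compatibility to check.

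\emph{3.}\hspace{1em}The completeness of the multivariate trigonometric system is quoted. Its usual proofs combine measure theory of the kind we use with summability kernels or the Stone--Weierstrass theorem. In their place we need only that a bounded monotone sequence of numbers converges.

The first two savings do not depend on the third. If completeness is granted, then $g$ is within $\epsilon$ of a finite sum $\sum_s w_s\prod_l\cos(n_{sl}x_l+\phi_{sl})$ with real $w_s$ and integer $n_{sl}$. Choosing $m$ so that all $n_{sl}$ are gaps of $H_m$, and substituting the observables~\eqref{eq:fringe} for the cosines, finishes the proof.

\subsection{Variations with the same proof}

The exponent $2$ plays no role, because both quoted facts hold in $L_p$ for $1\le p<\infty$. The same proof therefore gives the $L_p$ theorem of Manzano et al.~\cite[Theorem~2]{manzano} without Ces\`aro sums. Since the registers are treated separately, each feature may also have its own universal family. Finally, $\ket{\gamma}$ may be any state whose amplitudes $\gamma_j$ in the eigenbasis are all non-zero. One only has to replace $D\ket{j}\bra{k}$ in Eq.~\eqref{eq:fringe} by $\ket{j}\bra{k}/(\gamma_j^*\gamma_k)$, and likewise for the adjoint term.

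\section{Conclusion}

We derived the universality of single-layer quantum models from a two-level interference fringe, the iteration of one cubic polynomial, and the factorisation of expectation values in product states. Like the original proof, ours makes no claim about efficiency: the degree triples with each vote, and the observable may have a large norm. When the depth of the circuit or the form of the measurement is restricted, the accessible functions need not form a vector space. It would be interesting to know for which restricted models an equally short argument exists.

\clearpage
\appendix
\onecolumngrid

\section{The complete proof}\label{app:proof}

We use two basic facts about the Lebesgue integral on the cube $[0,2\pi]^N$~\cite{folland}. First, step functions, meaning finite real linear combinations of indicator functions of products of open intervals, are dense among the real-valued functions in $L_2$. Second, by dominated convergence, a uniformly bounded sequence of measurable functions that converges almost everywhere also converges in $L_2$.

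By a \emph{trigonometric polynomial} of degree at most $K$ we mean a real linear combination of functions $\cos(nt+\phi)$ with $n\in\{0,\dots,K\}$ and $\phi\in\mathbb{R}$. Since $2\cos\alpha\cos\beta=\cos(\alpha+\beta)+\cos(\alpha-\beta)$, these polynomials are closed under multiplication, and their degrees at most add. For convenience we repeat the statement.

\begin{theorem*}
Suppose that $\{H_m\}$ is a universal Hamiltonian family. Given a real-valued $g\in L_2([0,2\pi]^N)$ and $\epsilon>0$, one can choose $m\in\mathbb{N}$, a state $\ket{\Gamma}\in(\mathbb{C}^{d^m})^{\otimes N}$ and an observable $M$ for which the model~\eqref{eq:model} satisfies $\|f_m-g\|_2\le\epsilon$.
\end{theorem*}

\begin{proof}
\emph{Fringes.} Let $H_m$ satisfy Eq.~\eqref{eq:universal} for some $K$, and let $\ket{\gamma}$ and $\ev{B}_t$ be as in Eq.~\eqref{eq:register}. Each $n\in\{0,\dots,K\}$ is a gap $\lambda_j-\lambda_k$. Because $\bra{j}e^{-itH_m}\ket{\gamma}=D^{-1/2}e^{-i\lambda_jt}$, the observable~\eqref{eq:fringe} has
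\begin{equation}
    \ev{B}_t=\tfrac12\big(e^{i\phi}e^{int}+e^{-i\phi}e^{-int}\big)=\cos(nt+\phi).
\end{equation}
By linearity, every trigonometric polynomial of degree at most $K$ equals $\ev{B}_t$ for some Hermitian $B$.

\medskip
\emph{Intervals.} For $J=(a,b)$ with $0\le a<b\le2\pi$, define
\begin{equation}
    q_0^J(t)=\frac12+\frac12\sin\frac{t-a}{2}\,\sin\frac{b-t}{2},
    \qquad
    q_{r+1}^J=\mu\big(q_r^J\big),
    \qquad
    \mu(q)=3q^2-2q^3.
\end{equation}
As $q_0^J(t)=\frac12+\frac14\cos(t-\frac{a+b}{2})-\frac14\cos\frac{b-a}{2}$, the function $q_r^J$ is a trigonometric polynomial of degree at most $3^r$. It takes values in $[0,1]$, since $q_0^J$ does and $\mu$ increases from $0$ to $1$ on $[0,1]$. The identity
\begin{equation}
    \mu(q)-q=q(1-q)(2q-1)
\end{equation}
shows that the iterates of any $q\in(\frac12,1]$ are non-decreasing, and so converge to a fixed point of $\mu$, which can only be $1$. Likewise the iterates of any $q\in[0,\frac12)$ converge to $0$. For $0<t<2\pi$ the arguments of both sines lie in $(-\pi,\pi)$, so $q_0^J(t)-\frac12$ has the sign of $(t-a)(b-t)$. Hence $q_r^J(t)\to\ind_J(t)$ for all $t\in(0,2\pi)\setminus\{a,b\}$.

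\medskip
\emph{Boxes.} Choose a step function $h$ with $\|h-g\|_2\le\epsilon/2$, and replace its indicator functions by these polynomials:
\begin{equation}
    h(\bx)=\sum_{s}w_s\prod_{l=1}^N\ind_{J_{sl}}(x_l),
    \qquad
    h_r(\bx)=\sum_{s}w_s\prod_{l=1}^N q_r^{J_{sl}}(x_l).
\end{equation}
Then $|h_r|\le\sum_s|w_s|$ and $h_r\to h$ almost everywhere, so $\|h_r-h\|_2\le\epsilon/2$ for some $r$. Take $m$ satisfying Eq.~\eqref{eq:universal} with $K=3^r$. The first step provides Hermitian operators $B_{sl}$ with $\ev{B_{sl}}_t=q_r^{J_{sl}}(t)$, and we set
\begin{equation}
    \ket{\Gamma}=\ket{\gamma}^{\otimes N},
    \qquad
    M=\sum_s w_s\,B_{s1}\otimes\dots\otimes B_{sN}.
\end{equation}
The operator $M$ is Hermitian and $S_m(\bx)\ket{\Gamma}$ is a product state, so $f_m(\bx)=\sum_s w_s\prod_l\ev{B_{sl}}_{x_l}=h_r(\bx)$. Therefore $\|f_m-g\|_2\le\epsilon$.
\end{proof}

\end{document}
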